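# The Exact Constant in PAC Multiple Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $K$ out of $n$ stochastic arms so that, with probability $1-\delta$, their average mean is within $\epsilon$ of the best possible. For $K\le n/2$, Zhou, Chen and Li (2014) showed that $\Theta\big(\frac n{\epsilon^2}(1+\frac{\ln(1/\delta)}K)\big)$ samples are necessary and sufficient. We determine the sample complexity up to a factor $1+o(1)$, as $\epsilon\to0$, in two regimes. If $K=o(n)$ and $K+\ln(1/\delta)\to\infty$, it is $\Psi\big(\frac{\ln(1/\delta)}K\big)\frac n{\epsilon^2}$. If $K\to\infty$ and $\ln(1/\delta)=o(K)$, it is $\Phi\big(\frac Kn\big)\frac n{\epsilon^2}$. Both functions are explicit. For fixed $\delta$ and growing $K$, the constant is $1/(4e)$ when $K=o(n)$ and about $0.017$ when $K=n/2$. The algorithms obey a hard budget and work for all rewards in $[0,1]$. The lower bounds apply to all adaptive algorithms.

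## 1 Introduction

A learner faces $n$ arms. A pull of arm $i$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\theta_i$, and the learner must eventually select $K$ arms. In the crowdsourcing application of Zhou et al. (2014), arms are workers and each pull is a paid test question. The constant in the sample complexity is then the price of screening the workforce.

For the analysis, order the arms so that $\theta_1\ge\dots\ge\theta_n$. For a set $S$ of arms, put
$$\mathrm{Reg}(S)=\sum_{i=1}^{|S|}\theta_i-\sum_{i\in S}\theta_i .$$
The *aggregate regret* of a $K$-set $T$ is $\mathrm{Reg}(T)/K$. An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance, its output has aggregate regret at most $\epsilon$ with probability at least $1-\delta$. Let $Q^*=Q^*(n,K,\epsilon,\delta)$ be the least $Q$ such that some $(\epsilon,\delta)$-PAC algorithm never takes more than $Q$ samples.

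Write $\lambda=\ln(1/\delta)/K$. The main theorem of Zhou et al., together with their lower bound, gives $Q^*=\Theta((1+\lambda)n/\epsilon^2)$ for $K\le n/2$. To state the exact asymptotics, let $\mathrm{kl}(p,q)$ be the binary relative entropy and define
$$\Psi(\lambda)=\sup\Big\{\tfrac12p^2\ln\tfrac1q\ :\ 0<q\le p<1,\ \mathrm{kl}(p,q)\le\lambda\Big\}.\tag{1}$$
For $0<\rho\le1/2$ and $0<\beta\le1-\rho$, put $\alpha=\rho\beta/(1-\rho)$ and define
$$J_\rho(\beta)=\rho\,\mathrm{kl}(1-\beta,\alpha)+(1-\rho)\,\mathrm{kl}(\alpha,1-\beta),\qquad \Phi(\rho)=\max_\beta\tfrac12\beta^2J_\rho(\beta).\tag{2}$$
Both functions are continuous, and they satisfy (Appendix E)
$$\Psi(0)=\Phi(0+)=\frac1{4e},\qquad \max\Big\{\frac1{4e},\frac\lambda2\Big\}\le\Psi(\lambda)\le\frac{\lambda+\ln2}2 .\tag{3}$$

Our main result, Theorem 5.4, is that for $K\le n/2$, $\delta\le1/2$ and $\epsilon\to0$,
$$Q^*=(1+o(1))\,\frac n{\epsilon^2}\times\begin{cases}\Psi(\lambda)&\text{if }K/n\to0\text{ and }K+\ln(1/\delta)\to\infty,\\ \Phi(K/n)&\text{if }K\to\infty\text{ and }\lambda\to0.\end{cases}$$
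No relation between $\epsilon$ and the other parameters is assumed. For fixed $\delta$, the result covers every growing $K\le n/2$. The contributions are as follows.

1. **Sections 3 & 4.** We give two algorithms. An index policy attains $\Psi$, with a non-asymptotic bound for every $\delta$. A calibrated sequential probability ratio test attains $\Phi$. Its analysis rests on an inequality (Lemma 4.4) showing that, for every selection ratio, no instance is asymptotically harder than one with two distinct means.
2. **Section 5.** We prove matching lower bounds on Bernoulli arms. When $\delta\to0$, they also hold for the expected number of samples. The case $K>n/2$ follows by complementation.
3. **Section 6.** We evaluate the constants. They show two effects that the $\Theta$-bound hides: a dependence on $K/n$, and a cost of confidence that is not linear in $\lambda$.

## 2 Related Works

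For $K=1$, the order of $Q^*$ is due to Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004). Zhou et al. (2014) found the order for all $K$. Their upper constant is unspecified, and the explicit constant in their Lemma 5.4 is $1/20000$. Later work on aggregate regret treats multiplicative error (Cao et al., 2015), matroid constraints (Chen et al., 2016) and instance-dependent bounds (Chen et al., 2017), in each case up to constant or logarithmic factors.

The closest result on constants is by Hassidim et al. (2020), for $K=1$. Their algorithm approaches $\frac n{2\epsilon^2}\ln\frac1\delta$ samples for large $n$ and small $\delta\ge1/n$. They prove a matching lower bound for elimination algorithms. This corresponds to the end $\Psi(\lambda)\sim\lambda/2$ of our first formula. We borrow their idea of keeping a random subset of arms in reserve. We know of no earlier determination of the constant for growing $K$.

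Several of our tools come from sequential analysis. The probability ratio test and its information inequality are due to Wald (1947). Malloy & Nowak (2014) study sequential tests on many populations for exact support recovery. DeGroot (1960) proved that a symmetric probability ratio test is minimax for the sign of a Brownian drift, and Adusumilli (2022) obtained a related result for two treatments. At $\rho=1/2$, Lemma 4.4 is essentially their saddle point. Here we need an asymmetric version with an acceptance quota, and we must also handle an unknown threshold and a hard budget.

The sign-change argument in Appendix B follows Karlin & Novikoff (1963). The potential function in Section 5 is classical in Bayesian sequential testing (Shiryaev, 1978). A bonus inversely proportional to the number of pulls was used by Simchi-Levi et al. (2022) to control the tail of cumulative regret.

## 3 Algorithms

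Both algorithms spend a vanishing share of their budget on the following subroutine.

**Fact 3.1** (Zhou et al., 2014, Corollary 4.4 and Theorem 4.5). *There are an absolute constant $C_0$ and a procedure $\mathrm{OptMAI}(S,j,\epsilon',\delta')$, for $1\le j\le|S|$, that takes at most $C_0\frac{|S|}{\epsilon'^2}\big(1+\frac{\ln(1/\delta')}j\big)$ samples. With probability at least $1-\delta'$, it returns $j$ arms of $S$ whose total mean is within $j\epsilon'$ of that of the best $j$ arms of $S$.*

Replacing each reward $X$ by $1-X$ gives the same guarantee for the worst $j$ arms. Different stages of our algorithms use fresh samples.

### 3.1 Selecting a small fraction of the arms

The first algorithm spends about $m$ samples per arm on a screening stage, which promotes a few arms. A reserve supplies replacements for the good arms that screening misses.

**Algorithm 1: IndexMAI$(n,K,\epsilon,\delta)$**

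1. Put $\gamma=(K/n)^{1/7}$, $\delta'=\delta/5$ and $\lambda'=\ln(1/\delta')/K$. Take $(p,q)$ from Lemma 4.1 for $\lambda'$, and set
$$\Delta=\frac\epsilon p,\qquad m=\frac{\ln(1/q)}{2\Delta^2},\qquad a=\frac{m\Delta}2,$$
$$L=\lceil m/\gamma^3\rceil,\qquad r=\lceil\gamma^4n\rceil,\qquad N=\lceil(1+\gamma)n(m+4/\Delta)\rceil .$$
2. *Screening.* The index of an arm pulled $t$ times is its empirical mean plus $a/t$, or $+\infty$ if $t=0$. For $N+rL$ steps, pull an arm of largest index among those pulled fewer than $L$ times. Let $P$ be the set of arms pulled $L$ times.
3. *Reserve.* Put $j=\min\{r,\lceil4K(1+\lambda')\rceil\}$. Draw a uniformly random set $W$ of $\min\{n,\lceil2jn/r\rceil\}$ arms. Let $R=\mathrm{OptMAI}(W,j,\gamma\epsilon,\delta')$.
4. Output $\mathrm{OptMAI}(P\cup R,K,\gamma\epsilon,\delta')$.

### 3.2 Selecting a constant fraction of the arms

Fix $\rho\in(0,1/2]$, the limit of $K/n$. Let $\beta$ attain the maximum in (2), with the corresponding $\alpha$, and write $J=J_\rho(\beta)$. The objective vanishes at both ends of its range and is positive inside, so $0<\beta<1-\rho$. Define Wald's boundaries
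$$x_-=\ln\frac\beta{1-\alpha}<0<x_+=\ln\frac{1-\beta}\alpha .$$
Start a Brownian motion with unit variance and drift $u/2$ at $0$. The probability that it leaves $(x_-,x_+)$ at the top, and its mean exit time, are
$$A(u)=\frac{e^{-ux_-}-1}{e^{-ux_-}-e^{-ux_+}},\qquad M(u)=\frac2u\Big(x_-+(x_+-x_-)A(u)\Big).\tag{4}$$
Both extend smoothly to $u=0$. The function $A$ increases strictly from $0$ to $1$.

**Algorithm 2: Test$(i,\nu,\Delta)$**

1. Set $x=0$.
2. While $x_-<x<x_+$: pull arm $i$ to get a reward $X$, draw $B\sim\mathrm{Bernoulli}(X)$ and an independent uniform sign $\zeta$, and add $4\Delta\big(B-\nu+\zeta(\nu-\frac12)\big)$ to $x$.
3. Accept the arm if $x\ge x_+$.

**Algorithm 3: WaldMAI$(n,K,\epsilon,\delta)$**, with a small fixed parameter $\gamma$

1. *Pilot.* Draw $n_0=\lceil\gamma^3n\rceil$ arms independently and uniformly. For each draw take $\lceil(\gamma\epsilon)^{-2}\rceil$ samples, obtaining empirical means $\hat\theta_1,\dots,\hat\theta_{n_0}$.
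2. *Calibration.* For $v\in[\frac12,2]$ and $f\in\{A,M\}$, put
$$\Delta_v=\frac{v\epsilon}\beta,\qquad\hat f(\nu,v)=\frac1{n_0}\sum_{l=1}^{n_0}f\Big(\frac{2(\hat\theta_l-\nu)}{\Delta_v}\Big).$$
Let $\nu_v$ solve $\hat A(\nu_v,v)=\rho$. Choose the least $v\in[\frac12,2]$ with $\hat M(\nu_v,v)\le2Jv^2$.
3. *Testing.* Run Test$(i,\nu_v,\Delta_v)$ on every arm $i$. Let $S$ be the accepted set.
4. *Repair.* Let $j=\big||S|-K\big|$. If $|S|<K$, add the $j$ arms that OptMAI selects as best outside $S$. If $|S|>K$, remove the $j$ arms that it selects as worst in $S$. Use $\epsilon'=\sqrt\gamma\,n\epsilon/j$ and $\delta'=\delta/2$. Output the resulting set.

**Remark 3.2.** The random sign in Test adds noise on purpose. For arms with mean near $\nu$, it brings the variance up to about $1/4$. The single pair of functions $A,M$ then describes the test for all reward distributions.

## 4 Bounding the Regret and the Sample Complexity

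We begin with IndexMAI, whose proofs are in Appendix A. An arm whose mean exceeds $\theta_r$ by $x\Delta$ will be missed with probability at most about $q^{2x-1}$. The first lemma chooses $q$ so that $x=1$ is the worst case.

**Lemma 4.1.** *For every $\lambda>0$ there are $0<q<p<1$ with $\mathrm{kl}(p,q)=\lambda$, $p\ge1/3$ and $\ln(1/q)\ge\max\{1/2,\lambda\}$ that have the following property. If $x_1,\dots,x_K\ge0$ and $I_1,\dots,I_K$ are independent indicators with $\Pr[I_i=1]\le q^{2x_i-1}$, then $\Pr[\sum_ix_iI_i>pK]\le e^{-K\lambda}$.*

**Lemma 4.2.** *Suppose $K/n$ and $\epsilon$ are below a suitable absolute constant. With probability at least $1-2\delta'$, screening gives $\sum_{i\in[K]\setminus P}(\theta_i-\theta_r)\le K\epsilon$.*

These lemmas give the following sharpening of the bound of Zhou et al.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $1\le K\le n/2$ and $\epsilon,\delta\in(0,1)$,*
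$$Q^*\le\Big(1+C\epsilon+C(K/n)^{1/7}\Big)\,\Psi\Big(\frac{\ln(5/\delta)}K\Big)\frac n{\epsilon^2}.$$

We turn to WaldMAI. A probability ratio test is slowest on arms midway between its two hypotheses, so a test tuned to the hardest instance may overspend on other instances. The next lemma shows that any extra time is offset by a smaller loss. It is proved in Appendix B.

**Lemma 4.4.** *There are reals $z,\kappa$, depending only on $\rho$, such that the nonnegative function $\ell(u)=(u-z)_+-(u-z)A(u)$ satisfies*
$$\frac{\ell(u)}{\rho\beta}+\frac{M(u)}{2J}+\kappa\big(A(u)-\rho\big)\le3\qquad\text{for all }u\in\mathbb R.\tag{5}$$

To see how (5) is used, average it over the arms. Calibration makes the third term vanish and, unless $v=1/2$, makes the second equal to $v^2$. The aggregate regret is then at most about $\epsilon\,v(3-v^2)/2\le\epsilon$. The next lemma transfers this calculation to the discrete test.

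**Lemma 4.5.** *Run Test on an arm with mean $\theta$, with $\nu\in[-\frac12,\frac32]$ and $\Delta\le\frac1{10}$. Put $u=2(\theta-\nu)/\Delta$. Let $I$ indicate acceptance, let $\tilde\tau$ be $4\Delta^2$ times the number of samples, and let $\Lambda=(u-z)_+-(u-z)I$.*

1. *There are $c,C>0$, depending only on $\rho$, with $\mathbf Ee^{c\tilde\tau}\le C$ and $\mathbf Ee^{c\Lambda}\le C$.*
2. *As $\Delta\to0$, the differences $\mathbf EI-A(u)$, $\mathbf E\tilde\tau-M(u)$ and $\mathbf E\Lambda-\ell(u)$ tend to zero, uniformly in the arm and in $\nu$.*

**Theorem 4.6.** *If $n\to\infty$, $K/n\to\rho\in(0,1/2]$, $\ln(1/\delta)=o(n)$ and $\epsilon\to0$, then $Q^*\le(\Phi(\rho)+o(1))\,n/\epsilon^2$.*

Both statements are proved in Appendix C.

## 5 Matching Lower Bounds

Throughout this section $\epsilon\to0$. We say that a sequence of $(\epsilon,\delta)$-PAC algorithms has *cost $Q$* if either of the following holds:

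- they never take more than $Q$ samples, and $\delta\le1/2$;
- they take at most $Q$ samples in expectation on every instance, and $\delta\to0$.

Under the law $\Pr_\pi$, the arms receive independent labels $Z_i\sim\mathrm{Bernoulli}(\pi)$, and arm $i$ is Bernoulli with mean $\frac12+(Z_i-\frac12)\Delta$. Call the arm *good* if $Z_i=1$ and *bad* otherwise. Let $\tau$ be the number of samples and $T$ the output.

The *history* consists of the samples and the algorithm's random bits. Its likelihood factors over the arms. Given the final history, the labels are therefore independent, and we write $p_i$ for the posterior probability that arm $i$ is good. Exchanging arms shows that
$$\mathrm{Reg}(T)\ge\Delta\cdot\min\{\#\text{bad arms in }T,\ \#\text{good arms outside }T\}.\tag{6}$$

We measure the algorithm's progress by $F(p)=(2p-1)\ln\frac p{1-p}$. This function is nonnegative and symmetric about $1/2$. It is convex, since $F''(p)=(p(1-p))^{-2}$.

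**Lemma 5.1.** *Fix $h>0$, and let $\Delta\to0$ and $\pi n\to\infty$. Let $\mathcal G=\{\tau\le hn/(2\Delta^2)\}$. There is a set of histories $\mathcal G'\subseteq\mathcal G$ with $\Pr_\pi[\mathcal G\setminus\mathcal G']\to0$ on which, uniformly,*
$$\frac1n\sum_iF(p_i)\le F(\pi)+h+o(1),\qquad\sum_ip_i=(1+o(1))\pi n .$$

This lemma and the next two theorems are proved in Appendix D.

### 5.1 First lower bound: a constant fraction of the arms

**Theorem 5.2.** *If $n\to\infty$ and $K/n\to\rho\in(0,1/2]$, then every cost satisfies $Q\ge(\Phi(\rho)-o(1))\,n/\epsilon^2$.*

The proof applies Jensen's inequality to Lemma 5.1, separately inside and outside $T$. If $h<J_\rho(\beta)$, at least about a $\beta$ fraction of $T$ is bad.

### 5.2 Second lower bound: a small fraction of the arms

**Theorem 5.3.** *If $K/n\to0$ and $K+\ln(1/\delta)\to\infty$, then every cost satisfies $Q\ge(1-o(1))\Psi(\lambda)\,n/\epsilon^2$.*

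Here Lemma 5.1 shows that a fraction $e^{-h}$ of the posterior mass remains on unselected arms with small $p_i$. A change of measure then gives a lower bound on the probability that unusually many of these arms are good.

### 5.3 The exact sample complexity

**Theorem 5.4 (Main theorem).** *Consider any sequence of parameters with $K\le n/2$, $\delta\le1/2$ and $\epsilon\to0$.*

*(a) If $K/n\to0$ and $K+\ln(1/\delta)\to\infty$, then $Q^*=(1+o(1))\,\Psi(\lambda)\,n/\epsilon^2$.*

*(b) If $K\to\infty$ and $\lambda\to0$, then $Q^*=(1+o(1))\,\Phi(K/n)\,n/\epsilon^2$.*

*If also $\delta\to0$, the same formulas give the optimal worst-case expected number of samples.*

*Proof.* It suffices to treat subsequences along which $\lambda$ converges in $[0,\infty]$ and $K/n$ converges.

For (a), if $\lambda$ has a finite limit then $K\to\infty$, so $\Psi(\ln(5/\delta)/K)\sim\Psi(\lambda)$ by continuity. If $\lambda\to\infty$, the same holds by (3). Theorems 4.3 and 5.3 now give (a).

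For (b), if $K/n\to0$, use (a) and (3). Otherwise use Theorems 4.6 and 5.2 and the continuity of $\Phi$. ∎

In the fixed-budget form of Zhou et al.'s Theorem 4.3, the least achievable $\epsilon$ is thus $(1+o(1))\sqrt{\Psi(\lambda)n/Q}$ in case (a) and $(1+o(1))\sqrt{\Phi(K/n)n/Q}$ in case (b), whenever these quantities tend to zero.

For $K>n/2$ we use their complementation argument. Reflecting the rewards and complementing the output preserves $\mathrm{Reg}$, so
$$Q^*(n,K,\epsilon,\delta)=Q^*\Big(n,\,n-K,\,\frac{K\epsilon}{n-K},\,\delta\Big).$$
Theorem 5.4 applies whenever the parameters on the right meet its hypotheses.

## 6 Numerical Values

The following rounded values are computed from (1) and (2).

| $\rho$ | $0+$ | $0.1$ | $0.25$ | $0.5$ |
|---|---|---|---|---|
| $\Phi(\rho)$ | $0.092$ | $0.064$ | $0.041$ | $0.017$ |

| $\lambda$ | $0$ | $0.1$ | $1$ | $\to\infty$ |
|---|---|---|---|---|
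| $\Psi(\lambda)$ | $0.092$ | $0.18$ | $0.59$ | $\sim\lambda/2$ |

At the same aggregate regret, selecting half of the arms is more than five times cheaper than selecting a small fraction.

The form $1+\lambda$ of the known bound does not persist at the level of constants. Taking $q=e^{-1/2}$ and $p=q+\sqrt{\lambda q(1-q)}$ in (1) shows that $\Psi(\lambda)-\Psi(0)=\Omega(\sqrt\lambda)$ as $\lambda\to0$.

## 7 Conclusions and Future Work

We have found the leading constant of the PAC sample complexity under aggregate regret in two regimes, together with algorithms that attain it. For $n\to\infty$ and $K\le n/2$, Theorem 5.4 leaves out two cases. In one, $K$ and $1/\delta$ are both bounded. In the other, $K=\Theta(n)$ and $\ln(1/\delta)=\Omega(n)$. We do not determine the constant in these cases, or for fixed $\epsilon$. Our lower-order terms are not optimized, and reducing them would matter in practice.

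## References

- Adusumilli, K. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. Preprint, 2022.
- Cao, W., Li, J., Tao, Y., and Li, Z. On top-k selection in multi-armed bandits and hidden bipartite graphs. *NIPS*, 2015.
- Chen, J., Chen, X., Zhang, Q., and Zhou, Y. Adaptive multiple-arm identification. *ICML*, 2017.
- Chen, L., Gupta, A., and Li, J. Pure exploration of multi-armed bandit under matroid constraints. *COLT*, 2016.
- DeGroot, M. H. Minimax sequential tests of some composite hypotheses. *Ann. Math. Statist.*, 31, 1960.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- Hassidim, A., Kupfer, R., and Singer, Y. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.
- Karlin, S. and Novikoff, A. Generalized convex inequalities. *Pacific J. Math.*, 13, 1963.
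- Malloy, M. and Nowak, R. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 60, 2014.
- Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.
- Shiryaev, A. N. *Optimal Stopping Rules*. Springer, 1978.
- Simchi-Levi, D., Zheng, Z., and Zhu, F. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.
- Wald, A. *Sequential Analysis*. Wiley, 1947.
- Zhou, Y., Chen, X., and Li, J. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.

## A Proof of the Correctness of IndexMAI (Theorem 4.3)

**Proof of Lemma 4.1.** For $s>0$, define $q$ and $p$ by
$$2\ln\frac1q=\frac s{1-e^{-s}},\qquad p=\frac{qe^s}{1-q+qe^s}.$$
Then $p>q$ and $\mathrm{kl}(p,q)=sp-\ln(1-q+qe^s)$. Since $\max\{1,s\}\le s/(1-e^{-s})\le1+s$, we have $\ln(1/q)\ge\max\{1,s\}/2$ and $p/(1-p)\ge qe^s\ge e^{(s-1)/2}$. In particular $p\ge1/3$.

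The quantity $\mathrm{kl}(p,q)$ is continuous in $s$. It tends to $0$ as $s\to0$ and to $\infty$ as $s\to\infty$. Choose $s$ so that it equals $\lambda$. Then $\lambda\le\mathrm{kl}(1,q)=\ln(1/q)$.

The logarithmic derivative of $x\mapsto(e^{sx}-1)q^{2x-1}$ is $s/(1-e^{-sx})-2\ln(1/q)$. It is decreasing on $(0,\infty)$ and vanishes at $x=1$, so the function is largest there. Hence $\mathbf Ee^{sx_iI_i}\le1+(e^s-1)q$. Markov's inequality bounds the probability in the lemma by $e^{-spK}(1-q+qe^s)^K=e^{-K\lambda}$. ∎

We record the sizes of the parameters. By Lemma 4.1 and (1),
$$\frac{1+\lambda'}{54}\le m\epsilon^2=\tfrac12p^2\ln\tfrac1q\le\Psi(\lambda').\tag{7}$$
Also $\Delta\le3\epsilon$, $m\ge1/(4\Delta^2)$ and $K\le r\le2\gamma^4n$. For small $\gamma$ and $\epsilon$, it follows that
$$N+rL\le(1+O(\gamma+\epsilon))\,nm\le2nm\le nL .$$
Thus screening is well defined, and $|P|\le2\gamma^3n$.

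**Proof of Lemma 4.2.** Put $\mu=\theta_r$. Give each arm an independent infinite sequence of rewards, which screening reads in order, and let $S_i(t)$ be its partial sums. Define
$$\tau_i=\inf\{t\ge1:\ S_i(t)+a\le t(\mu+\Delta/2)\}.$$
This is the first time the index of arm $i$ is at most $\mu+\Delta/2$.

*Step 1: $\Pr[\sum_{i>r}\tau_i>N]\le\delta'$.* Read the sequences of the arms $i>r$ one after another, each up to time $\tau_i$. For $t\le\tau_i$ we have $S_i(t)-t(\mu+\Delta/2)\ge-a-2$. All these arms have mean at most $\mu$. So if $\sum_{i>r}\tau_i>N$, the first $N$ rewards read, each centered at its own mean, sum to at least
$$\frac{N\Delta}2-n(a+2)\ge\frac{N\Delta}2\cdot\frac\gamma{1+\gamma}\ge\frac{N\Delta\gamma}4 .$$
By the Azuma–Hoeffding inequality, this has probability at most $e^{-N\Delta^2\gamma^2/8}\le e^{-\gamma^2n\lambda'/16}$. Since $K=\gamma^7n$, that is at most $e^{-K\lambda'}=\delta'$ once $\gamma^5\le1/16$.

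*Step 2: if $\sum_{i>r}\tau_i\le N$, then every arm with $\tau_i=\infty$ lies in $P$.* Suppose $\tau_k=\infty$ and $k\notin P$. Arm $k$ is always eligible, and its index always exceeds $\mu+\Delta/2$. So every pulled arm has index above $\mu+\Delta/2$ when it is pulled. Arm $i$ is therefore pulled at most $\min\{\tau_i,L\}$ times, with strict inequality for $i=k$. The total is less than $N+rL$, a contradiction.

*Step 3: the missed arms.* For $i\le K$, write $\theta_i=\mu+x_i\Delta$ with $x_i\ge0$, and let $I_i=\mathbf 1\{\tau_i<\infty\}$. Suppose $b=(x_i-\frac12)\Delta>0$. By Hoeffding's lemma, $\exp\big(-8b(S_i(t)-t\theta_i)-8b^2t\big)$ is a nonnegative supermartingale. It starts at $1$, and is at least $e^{8ab}$ at time $\tau_i$ if $\tau_i<\infty$. Hence
$$\Pr[I_i=1]\le e^{-8ab}=q^{2x_i-1}.$$
For $x_i\le1/2$ this bound is trivial. Lemma 4.1 gives $\sum_{i\le K}(\theta_i-\mu)I_i\le pK\Delta=K\epsilon$ with probability at least $1-\delta'$. Together with Steps 1 and 2, this proves the lemma. ∎

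**Proof of Theorem 4.3.** If $K/n$ or $\epsilon$ exceeds a fixed absolute constant, the theorem follows from Fact 3.1 and (3) by taking $C$ large. Assume both are small.

We claim that $|W\cap[r]|\ge j$ with probability at least $1-\delta'$. This is clear if $|W|=n$. Otherwise $j<r$, so $j\ge4K\lambda'$, and $|W\cap[r]|$ is hypergeometric with mean at least $2j$. The Chernoff bound gives failure probability at most $e^{-j/4}\le\delta'$.

Assume this event, the event of Lemma 4.2, and the success of both calls to OptMAI. Together they have probability at least $1-5\delta'=1-\delta$.

For $l\le j$, the $l$-th largest mean in $W$ is at least $\mu$, and it is at least the $l$-th largest mean in $R$. Hence $\sum_{i\in R}(\mu-\theta_i)_+\le j\gamma\epsilon$. Since $j\ge K$, the set $R'$ of the best $K$ arms of $R$ satisfies $\sum_{i\in R'}(\mu-\theta_i)_+\le K\gamma\epsilon$.

Extend $P\cap[K]$ to a $K$-set using arms of $R'$. This subset of $P\cup R$ has $\mathrm{Reg}\le K\epsilon+K\gamma\epsilon$. The output therefore has aggregate regret at most $(1+2\gamma)\epsilon$.

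It remains to count samples. Screening takes $(1+O(\gamma+\epsilon))nm$. Since $|W|\le3j\gamma^{-4}$, the reserve takes $O(\gamma^{-6}(j+K\lambda')/\epsilon^2)$. Since $|P\cup R|\le4\gamma^3n$, the last call takes $O(\gamma n(1+\lambda')/\epsilon^2)$. By (7) and $K=\gamma^7n$, both of these are $O(\gamma nm)$. Running the algorithm with $\epsilon/(1+2\gamma)$ in place of $\epsilon$ and using (7) proves the theorem. ∎

## B Proof of the One-Arm Inequality (Lemma 4.4)

From (4) we have $A(1)=1-\beta$ and $A(-1)=\alpha$, and also $M(1)=2\,\mathrm{kl}(1-\beta,\alpha)$ and $M(-1)=2\,\mathrm{kl}(\alpha,1-\beta)$. In particular $\rho M(1)+(1-\rho)M(-1)=2J$.

Put $c=\rho\beta/(2J)$. For a number $y$ to be chosen, define
$$f_+(u)=(u-y)(1-A(u))+cM(u),\qquad f_-(u)=-(u-y)A(u)+cM(u).$$

*Step 1: some $y$ gives $f_+'(1)=f_-'(-1)=0$.* Let $H(b,a)=\rho\,\mathrm{kl}(1-b,a)+(1-\rho)\,\mathrm{kl}(a,1-b)$. Let $H_1,H_2$ be its partial derivatives at $(\beta,\alpha)$.

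By Girsanov's theorem, the relative entropy of the stopped motion with parameter $u$, relative to that with parameter $u'$, is $(u-u')^2M(u)/8$. By data processing, this is at least $\mathrm{kl}(A(u),A(u'))$. Using this in both directions gives
$$\frac{(u-u')^2}8\big[\rho M(u)+(1-\rho)M(u')\big]-H\big(1-A(u),A(u')\big)\ge0 .$$
Equality holds at $(u,u')=(1,-1)$, so both partial derivatives vanish there:
$$J+\tfrac\rho2M'(1)+H_1A'(1)=0,\qquad-J+\tfrac{1-\rho}2M'(-1)-H_2A'(-1)=0 .$$
Multiply these by $\beta/J$ and $\alpha/J$ respectively, and use $(1-\rho)\alpha=\rho\beta$:
$$\beta+\frac{\beta H_1}JA'(1)+cM'(1)=0,\qquad-\alpha-\frac{\alpha H_2}JA'(-1)+cM'(-1)=0 .\tag{8}$$
Since $\beta$ is an interior maximizer of $\beta^2J_\rho(\beta)$, we have $\beta H_1+\alpha H_2=\beta J_\rho'(\beta)=-2J$. So a single $y$ satisfies both $1-y=-\beta H_1/J$ and $1+y=-\alpha H_2/J$. For this $y$, the equations (8) say that $f_+'(1)=0$ and $f_-'(-1)=0$.

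*Step 2: these critical points are global maxima.* Let $D(u)=\int_{x_-}^{x_+}e^{-ux}dx$. Let $g(x)=x_+(x-x_-)$ on $[x_-,0]$ and $g(x)=-x_-(x_+-x)$ on $[0,x_+]$. By (4) and integration by parts,
$$A(u)D(u)=\int_{x_-}^0e^{-ux}dx,\qquad M(u)D(u)=2\int_{x_-}^{x_+}g(x)e^{-ux}dx .$$
It follows that $(f_\pm(u)-f_\pm(\pm1))D(u)=\int e^{-ux}\,\sigma_\pm(dx)$ for the following signed measures on $[x_-,x_+]$, where $\delta_x$ is a unit point mass:
$$\sigma_+=\delta_0-\delta_{x_+}+\big(2cg(x)-y\mathbf 1\{x>0\}-f_+(1)\big)dx,$$
$$\sigma_-=\delta_0-\delta_{x_-}+\big(2cg(x)+y\mathbf 1\{x<0\}-f_-(-1)\big)dx .$$

Let $(\sigma,u_0)$ be $(\sigma_+,1)$ or $(\sigma_-,-1)$. The density of $\sigma$ increases on $(x_-,0)$ and decreases on $(0,x_+)$. Its positive atom is at $0$, and its negative atom is at an endpoint. So there are $x_-\le x_1\le0\le x_2\le x_+$ such that $\sigma\ge0$ on $(x_1,x_2)$ and $\sigma\le0$ outside $[x_1,x_2]$.

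By Step 1, the transform $\int e^{-ux}\sigma(dx)$ and its derivative vanish at $u_0$. Thus every affine function of $x$ integrates to zero against $e^{-u_0x}\sigma(dx)$.

Given $u$, let $\psi$ be the convex function $e^{-(u-u_0)x}$ minus its chord through $x_1$ and $x_2$, or minus its tangent there if $x_1=x_2$. Then $\psi$ vanishes at $x_1$ and $x_2$, is nonpositive between them, and is nonnegative outside. Therefore
$$\int e^{-ux}\sigma(dx)=\int\psi(x)e^{-u_0x}\sigma(dx)\le0 .$$
This proves $f_+\le f_+(1)$ and $f_-\le f_-(-1)$ everywhere.

*Step 3: combining the two bounds.* Put $\kappa_0=f_-(-1)-f_+(1)$ and $z=y-\kappa_0$. Since $\ell(u)=\max\{(u-z)(1-A(u)),\,-(u-z)A(u)\}$,
$$\ell+cM+\kappa_0A=\max\{f_++\kappa_0,\ f_-\}\le f_-(-1).$$
Subtracting $\kappa_0\rho$ gives
$$\ell+cM+\kappa_0(A-\rho)\le\rho f_+(1)+(1-\rho)f_-(-1)=\rho\beta(1-y)+\rho\beta(1+y)+2cJ=3\rho\beta .$$
Dividing by $\rho\beta$ gives (5). ∎

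## C Proof of the Correctness of WaldMAI (Theorem 4.6)

In this appendix, constants in $O(\cdot)$ depend only on $\rho$.

**Proof of Lemma 4.5.** A step of the walk is $\xi=4\Delta Y$, where $Y=B-\nu+\zeta(\nu-\frac12)$. It satisfies $|\xi|\le10\Delta$, lies in an interval of length $12\Delta$, and has mean $2\Delta^2u$. Moreover
$$\mathbf EY^2=\mathbf E(B-\nu)^2+(\nu-\tfrac12)^2=\tfrac14+(1-2\nu)(\theta-\nu).\tag{9}$$
The middle expression is at least $\frac12\mathbf E(B-\frac12)^2=\frac18$, so $\mathbf E\xi^2\ge2\Delta^2$.

*Loss.* Hoeffding's lemma gives $\mathbf Ee^{-u\xi/9}\le1$. So the walk exits on the side opposite to the sign of $u$ with probability at most $e^{-|u|x_*/9}$, where $x_*=\min\{x_+,-x_-\}$. The variable $\Lambda$ is either $0$ or $|u-z|$. For $|u|>|z|$, it is nonzero only on that event. This gives the exponential moment of $\Lambda$.

*Time.* Let $d=x_+-x_-$, and start the walk anywhere in $(x_-,x_+)$. Optional stopping applied to the position gives $\mathbf E\tilde\tau\le2(d+1)/|u|$. If $|u|\le1/(4d)$, the squared position has drift at least $2\Delta^2-4d\Delta^2|u|\ge\Delta^2$ per step before exit, so $\mathbf E\tilde\tau\le4(d+1)^2$. Thus $\mathbf E\tilde\tau=O(1)$ from every starting point. Markov's inequality and the Markov property give a uniform geometric tail, which proves part 1.

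*Convergence.* For part 2, it suffices to consider sequences with $\Delta\to0$ and $u\to u_\infty\in[-\infty,\infty]$.

If $u_\infty$ is infinite, the bounds above give $\mathbf EI\to\mathbf 1\{u_\infty>0\}$, $\mathbf E\tilde\tau\to0$ and $\mathbf E\Lambda\to0$. By (4), the functions $A,M,\ell$ have the same limits.

If $u_\infty$ is finite, then $\theta-\nu\to0$, and (9) gives $\mathrm{Var}\,\xi=(4+o(1))\Delta^2$. Give each step the duration $4\Delta^2$. By Donsker's theorem for triangular arrays, the walk converges to Brownian motion with drift $u_\infty/2$. The exit time and exit side are almost surely continuous functionals at the limit process. Part 1 supplies uniform integrability, so the expectations converge. ∎

**Proof of Theorem 4.6.** Fix a small $\gamma>0$. All statements below hold far enough along the sequence of parameters, uniformly over instances.

*Calibration is well defined.* Since $A$ is continuous and strictly increasing, $\nu_v$ exists, is unique, and is continuous in $v$. Averaging (5) over the pilot gives $\hat M(\nu_v,v)\le6J$, so $v=2$ meets the condition in step 2. By continuity, the chosen $v$ satisfies
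$$\hat M=2Jv^2,\qquad\text{or}\qquad v=\tfrac12\ \text{ and }\ \hat M\le2Jv^2 .\tag{10}$$
Write $\nu=\nu_v$ and $\Delta=\Delta_v$. Since every $\hat\theta_l$ lies in $[0,1]$, so does $\nu+\frac\Delta2A^{-1}(\rho)$. Hence $\nu\in[-\frac12,\frac32]$.

*The pilot is accurate.* Put $u_i=2(\theta_i-\nu)/\Delta$, and write $\bar f=\frac1n\sum_if(u_i)$. Outside an event of probability $e^{-\Omega(n)}$, where the exponent depends on $\gamma$, the following two statements hold.

- The distribution function of the true means of the pilot draws is uniformly within $\gamma$ of that of all $n$ means. This is the Dvoretzky–Kiefer–Wolfowitz inequality.
- The average absolute error of the pilot estimates is at most $\gamma\epsilon$. Indeed, the absolute errors divided by $\gamma\epsilon$ are independent, have mean at most $1/2$, and exceed $x$ with probability at most $2e^{-2x^2}$.

By (4), $A'$ decays exponentially at infinity and $M'(u)=O(u^{-2})$. So $A$ and $M$ are Lipschitz and have bounded variation. The two statements then give
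$$|\bar A-\rho|=O(\gamma),\qquad|\bar M-\hat M|=O(\gamma).$$
The statements do not involve $\nu$ or $v$, so it is harmless that these were chosen from the data. Averaging (5) over all arms gives
$$\bar\ell\le\rho\beta\Big(3-\frac{\hat M}{2J}\Big)+O(\gamma).\tag{11}$$

*Testing.* Given the pilot, the tests are independent. By Lemma 4.5 and Bernstein's inequality, with probability $1-e^{-\Omega(n)}$ the averages of $I_i,\tilde\tau_i,\Lambda_i$ are within $\gamma$ of $\bar A,\bar M,\bar\ell$. Then $j=\big||S|-K\big|=O(\gamma n)$. The number of samples used in testing is at most
$$\frac{n(2Jv^2+O(\gamma))}{4\Delta^2}=(1+O(\gamma))\,\Phi(\rho)\frac n{\epsilon^2}.$$
For every real $\mu$,
$$\mathrm{Reg}(S)\le\sum_i(\theta_i-\mu)_+-\sum_{i\in S}(\theta_i-\mu).$$
Taking $\mu=\nu+z\Delta/2$ and using (11), we get
$$\mathrm{Reg}(S)\le\frac\Delta2\sum_i\Lambda_i\le\rho n\epsilon\Big[\frac v2\Big(3-\frac{\hat M}{2J}\Big)+O(\gamma)\Big].$$
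In the first case of (10), the main term in the bracket is $v(3-v^2)/2\le1$. In the second, it is at most $3/4$. Hence $\mathrm{Reg}(S)\le(1+O(\gamma))K\epsilon$.

*Repair.* The best arm outside any set $S$ has mean at least $\theta_{|S|+1}$, so adding it does not increase $\mathrm{Reg}$. The worst arm of $S$ has mean at most $\theta_{|S|}$, so removing it does not either. By induction, an exact repair does not increase $\mathrm{Reg}$.

With probability at least $1-\delta/2$, the actual repair loses at most $j\epsilon'=\sqrt\gamma\,n\epsilon$ against the exact one. It takes at most
$$C_0\,n\,\frac{j^2+j\ln(2/\delta)}{\gamma n^2\epsilon^2}=O(\gamma n/\epsilon^2)$$
samples, because $\ln(2/\delta)\le\gamma n$. The pilot also takes $O(\gamma n/\epsilon^2)$ samples.

*Conclusion.* The total failure probability is at most $\delta/2+e^{-\Omega(n)}\le\delta$. On success, the aggregate regret is at most $(1+O(\sqrt\gamma))\epsilon$, and the number of samples is at most $(1+O(\gamma))\Phi(\rho)n/\epsilon^2$. Stop with an arbitrary output if this count would be exceeded. That enforces a hard budget and affects only runs already counted as failures. Finally, rescale $\epsilon$ and let $\gamma\to0$. ∎

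## D Lower Bounds

**Proof of Lemma 5.1.** Let $\eta=\ln\frac{1+\Delta}{1-\Delta}=(2+o(1))\Delta$. Let $\mathcal F_t$ be the history after $t\wedge\tau$ samples. Let $p_i(t)$ be the corresponding posterior and $x_i(t)$ its log-odds. Then
$$F(p_i(t))=\mathbf E[(2Z_i-1)x_i(t)\mid\mathcal F_t].$$
A reward $X$ from arm $i$ changes $x_i$ by $\eta(2X-1)$. Given $Z_i$, it therefore changes $(2Z_i-1)x_i$ by $\eta\Delta$ in expectation. Hence
$$V_t=\sum_iF(p_i(t))-nF(\pi)-\eta\Delta\,(t\wedge\tau)$$
is a martingale starting at $0$.

As a function of the log-odds, $F$ equals $x\tanh(x/2)$, which is $2$-Lipschitz. So each increment of $V$ has conditional variance at most $4\eta^2$. By Kolmogorov's maximal inequality, $|V_t|\le n^{2/3}$ for all $t\le hn/(2\Delta^2)$, except with probability $O(n^{-1/3})$. This gives the first claim.

The sum $\sum_ip_i$ is a conditional expectation of $\sum_iZ_i$. It has mean $\pi n$ and variance at most $\pi n$, so Chebyshev's inequality gives the second claim. ∎

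We will use the following observation twice. Suppose the cost satisfies $Q\le(1-\gamma)hn/(2\Delta^2)$ for a fixed $\gamma\in(0,1)$. Under a hard budget, $\Pr_\pi[\mathcal G]=1$. Under an expected budget, $\Pr_\pi[\mathcal G]\ge\gamma$ by Markov's inequality. In both cases
$$\liminf\big(\Pr\nolimits_\pi[\mathcal G']-\delta\big)>0 .\tag{12}$$

### D.1 Proof of the first lower bound (Theorem 5.2)

Expanding the logarithms in (2) gives, for every $b\in(0,1-\rho]$,
$$J_\rho(b)=\rho F(b)+(1-\rho)F\Big(\frac{\rho b}{1-\rho}\Big)-F(\rho).$$
So $J_\rho$ is convex. It is also nonnegative and vanishes at $1-\rho$, so it is nonincreasing. We set $J_\rho(0)=\infty$, which is its limit.

Let $\beta$ attain the maximum in (2). Fix $0<h<J_\rho(\beta)$ and $\gamma\in(0,1)$. Take $\pi=K/n$ and $\Delta=(1+\gamma)\epsilon/\beta$. Suppose that $Q\le(1-\gamma)hn/(2\Delta^2)$ along a subsequence.

For a history in $\mathcal G'$, put $b=\frac1K\sum_{i\in T}(1-p_i)$ and $a=\frac1{n-K}\sum_{i\notin T}p_i$. Lemma 5.1 and Jensen's inequality give
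$$(n-K)a=Kb+o(n),\qquad\pi F(b)+(1-\pi)F(a)-F(\pi)\le h+o(1).$$
It follows that eventually $b\ge\beta$ on all of $\mathcal G'$. Otherwise some limit point $b_\infty\le\beta$ would satisfy $J_\rho(b_\infty)\le h<J_\rho(\beta)$, contradicting monotonicity.

Given such a history, both counts in (6) have mean at least $(\beta-o(1))K$ and variance at most $n$. With conditional probability $1-o(1)$, the aggregate regret is therefore at least $(\beta-o(1))\Delta>\epsilon$. Thus $\delta\ge\Pr_\pi[\mathcal G']-o(1)$, contradicting (12).

So eventually $Q>\frac{1-\gamma}{(1+\gamma)^2}\cdot\frac{\beta^2h}2\cdot\frac n{\epsilon^2}$. Let $h\uparrow J_\rho(\beta)$ and $\gamma\downarrow0$. ∎

### D.2 Proof of the second lower bound (Theorem 5.3)

Passing to a subsequence, assume $\lambda\to\lambda_0\in[0,\infty]$. Fix $\gamma\in(0,1)$.

**Case $\lambda_0<\infty$.** Here $K\to\infty$. Fix $0<q\le p<1$ with either $p=q$ or $\mathrm{kl}(p,q)<\lambda_0$. Since $\mathrm{kl}(p,q)$ increases strictly in $p\ge q$, the supremum of $\frac12p^2\ln\frac1q$ over such pairs is $\Psi(\lambda_0)$. Fix $0<h<\ln(1/q)$, and put
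$$w=\frac{1-p}{1-q},\qquad\pi=\frac{wK}n,\qquad\Delta=\frac{(1+\gamma)\epsilon}p .$$
It suffices to derive a contradiction from $Q\le(1-\gamma)hn/(2\Delta^2)$.

*Step 1: posterior mass left outside $T$.* For a history in $\mathcal G'$, let $U_0=\{i\notin T:p_i\le\sqrt\pi\}$. Let $\bar p$ be the average of $p_i$ over $U_0$. Since $\sum_ip_i\le2\pi n$, we have $|U_0|\ge(1-O(\sqrt\pi))n$.

Now use $F\ge0$, Jensen's inequality, Lemma 5.1 and $\sqrt\pi F(\pi)\to0$. They give $F(\bar p)\le F(\pi)+h+o(1)$. Since $\bar p\le\sqrt\pi$, and $F(x)=\ln(1/x)+o(1)$ as $x\to0$, we get $\bar p\ge(e^{-h}-o(1))\pi$. So eventually $\sum_{i\in U_0}p_i>wqK$.

Deleting arms from $U_0$ one at a time, we obtain a set $U\subseteq U_0$, determined by the history, with
$$\sum_{i\in U}p_i=wqK+o(1),\qquad\sum_{i\notin U}p_i=(1-p+o(1))K .$$

*Step 2: tilting the posterior.* Put $\phi=p/(wq)\ge1$. Given the history, consider the tilted law under which the labels are independent, with means $\phi p_i$ on $U$ and $p_i$ elsewhere. Write $Z(U)=\sum_{i\in U}Z_i$.

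By Chebyshev's inequality, there is a deterministic $\xi\to0$ such that the event
$$\mathcal E=\big\{|Z(U)-pK|\le\xi K,\ \ |Z([n]\setminus U)-(1-p)K|\le\xi K\big\}$$
has tilted probability $1-o(1)$. Since $T\cap U=\emptyset$, both counts in (6) are at least $(p-\xi)K$ on $\mathcal E$. So the algorithm fails on $\mathcal E$.

If $p=q$, then $\phi=1$ and there is no tilt. Hence $\delta\ge\Pr_\pi[\mathcal G']-o(1)$, contradicting (12).

Let $p>q$. We have $\frac{1-p_i}{1-\phi p_i}\ge e^{(\phi-1)p_i}$ for $i\in U$. On $\mathcal E$ we also have $\sum_{i\in U}Z_ip_i\le\sqrt\pi Z(U)=o(K)$. So on $\mathcal E$, the density of the posterior with respect to the tilted law is
$$\phi^{-Z(U)}\prod_{i\in U,\,Z_i=0}\frac{1-p_i}{1-\phi p_i}\ \ge\ \exp\big(-K[p\ln\phi-p+wq]-o(K)\big).\tag{13}$$

*Step 3: changing the prior.* On $\mathcal E$, the number of good arms is $n_1=(1+o(1))K$. The density of $\Pr_{K/n}$ with respect to $\Pr_\pi$ depends only on the labels. On $\mathcal E$ it equals
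$$w^{-n_1}\Big(\frac{1-K/n}{1-wK/n}\Big)^{n-n_1}=\exp\big(-K[\ln w+1-w]+o(K)\big).\tag{14}$$
Since $w(1-q)=1-p$, the brackets in (13) and (14) add up to $p\ln\frac pq+(1-p)\ln w=\mathrm{kl}(p,q)$. Therefore
$$\delta\ge\Pr\nolimits_{K/n}[\mathcal G'\cap\mathcal E]\ge\Pr\nolimits_\pi[\mathcal G']\,e^{-K\,\mathrm{kl}(p,q)-o(K)} .$$
By (12), $\Pr_\pi[\mathcal G']$ is bounded away from zero. Since $\delta=e^{-K(\lambda_0+o(1))}$ and $\mathrm{kl}(p,q)<\lambda_0$, this is a contradiction.

**Case $\lambda_0=\infty$.** We use a standard change of measure, in the spirit of Mannor & Tsitsiklis (2004). Let $G$ be a uniformly random $K$-set and $\Delta=(1+\gamma)\epsilon$. Under $\Pr_{\rm null}$, all arms are $\mathrm{Bernoulli}(1/2)$, whatever $G$ is. Under $\Pr_{\rm alt}$, the arms of $G$ have mean $1/2+\Delta$ instead.

Consider the event $|T\cap G|<\gamma K/(1+\gamma)$. Under $\Pr_{\rm alt}$ it implies failure, so its probability is at most $\delta$. Under $\Pr_{\rm null}$ its probability is $1-o(1)$, because $\mathbf E_{\rm null}|T\cap G|=K^2/n$. The chain rule and data processing, applied to the joint law of $G$ and the history, give
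$$\frac Kn\,\mathbf E_{\rm null}[\tau]\ \mathrm{kl}\big(\tfrac12,\tfrac12+\Delta\big)\ge(1-o(1))\ln\frac1\delta-\ln2 .$$
Since $\mathrm{kl}(\frac12,\frac12+\Delta)=(2+o(1))\Delta^2$, we obtain $Q\ge(1-o(1))\lambda n/(2\Delta^2)$. Use (3) and let $\gamma\downarrow0$. ∎

## E Properties of $\Psi$ and $\Phi$

We have $\Psi(0)=\max_q\frac12q^2\ln\frac1q=1/(4e)$, and $\Psi$ is nondecreasing. Taking $q$ just above $e^{-\lambda}$ and $p$ near $1$ gives $\Psi(\lambda)\ge\lambda/2$. Every feasible pair satisfies $p\ln(1/q)\le\mathrm{kl}(p,q)+\ln2\le\lambda+\ln2$, which gives the upper bound in (3).

Left-continuity of $\Psi$ follows by lowering $p$ slightly whenever $p>q$. For right-continuity, let $\lambda_k\downarrow\lambda$ and take near-maximizers $(p_k,q_k)$. Their objective values are bounded away from zero, and $p_k\ln(1/q_k)$ is bounded. So $p_k$ stays away from $0$, and $q_k$ stays away from $0$ and $1$. Any limit point satisfies $\mathrm{kl}(p,q)\le\lambda$. Its objective value is at most $\Psi(\lambda)$, where for $p=1$ we approximate by smaller $p$.

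For $\Phi$, write
$$\beta^2J_\rho(\beta)=\rho\beta^2(1-2\beta)\ln\frac{1-\beta}\alpha+(1-\rho)(1-2\alpha)\,\beta^2\ln\frac{1-\alpha}\beta .$$
Since $\rho\beta\le\alpha\le\rho\le1-\beta$, the first logarithm lies in $[0,\ln\frac1{\rho\beta}]$. So the first term tends to zero as $\rho\beta\to0$. The expression thus extends continuously to the compact set $\{0\le\rho\le\frac12,\ 0\le\beta\le1-\rho\}$, and it equals $\beta^2\ln(1/\beta)$ at $\rho=0$. Hence the maximum in (2) is attained, $\Phi$ is continuous, and $\Phi(0+)=1/(4e)$. ∎
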